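# Gaussian fields with isotropic increments: a short proof of the variational representation

Claude

*Autonomous unpublished manuscript*

**AMS Subject Classification:** Primary: 60K35; Secondary: 82B44, 82D30, 60G15, 60G60.

**Abstract.** We give a short proof of Klimovsky's saddle-point representation, with its non-negative remainder, for the free energy of a particle in a high-dimensional Gaussian potential with isotropic increments. The state space is a power of a bounded subset of the line, with a product reference measure. The correlator is any one that is admissible in all dimensions, and its derivative may be infinite at the origin. Ruelle's cascades and the quenched large deviations principle are replaced by a change of measure and the weak law of large numbers. Under the same assumptions, a separate argument shows that the remainder can be dropped and that the saddle point reduces to a single infimum.

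## 1 Introduction

A particle in a Gaussian potential with isotropic increments is a basic model of a glassy landscape. Fyodorov and Sommers [10] and Fyodorov and Bouchaud [9] analysed it heuristically by replica symmetry breaking. For product state spaces, Klimovsky [14, Theorem 2.2] expressed the limiting free energy as the saddle-point value of a Parisi-type functional minus a non-negative remainder. His proof combines approximate superadditivity on spherical shells, interpolation with Ruelle's cascades, the quenched large deviations principle of [6], and an asymptotic analysis of a regularisation.

In this note, we reprove that theorem for bounded spins and all admissible correlators, after correcting the misprints listed in Remark 2.1. Three observations shorten the proof.

1. Comparing *increments* instead of covariances makes the free energy exactly superadditive, with no localisation or smoothness.
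2. One application of Jensen's inequality reduces the Lagrange multiplier formula to the weak law of large numbers.
3. The singularity of the correlator is handled by a pointwise inequality.

The interpolation and the tilted measures are Guerra's [12], and the superadditivity method is due to Guerra and Toninelli [13]. The increment form of Gaussian interpolation is the one behind the Sudakov–Fernique inequality, see Chatterjee [7]. The Lagrange multiplier for the self-overlap goes back to Panchenko [17]; see also [19].

We also prove the formula without remainder, which is announced without proof in [14, Theorem 5.1]. Its prototypes rest on two-replica bounds [21, 17] or on ultrametricity [18, 19]. We use the cavity scheme of Aizenman, Sims and Starr [1], identities of Ghirlanda–Guerra type [11], and concentration of the overlap at a given level of an auxiliary field. Such concentration was obtained by Mourrat [16] from synchronisation, and recently by means of the Brascamp–Lieb inequality and a symmetry [4, 5, 15]; see also [2]. Our derivation, from two integrations by parts and a martingale bound, is new to the best of our knowledge.

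Section 2 contains the statements. Sections 3 and 4 give the complete proof of the representation. Section 5, which that proof does not use, removes the remainder. The Appendix checks that our remainder is the one defined through cascades in [14].

## 2 Setup and main results

Let $X_N$ be a measurable centred Gaussian field on $\mathbb R^N$ with $X_N(0)=0$ and
$$\mathbb E\,(X_N(u)-X_N(v))^2=D(|u-v|^2/N).$$
By Yaglom's characterisation [22], the *correlators* admissible for all $N$ are
$$D(\rho)=a\rho+\int_0^\infty(1-e^{-t^2\rho})\,\sigma(dt),\qquad a\ge0,\quad \sigma\ge 0,\quad\int_0^\infty\frac{t^2\sigma(dt)}{1+t^2}<\infty .\tag{2.1}$$
Thus $D$ is continuous, concave, non-decreasing and smooth on $(0,\infty)$, with $D(0)=0$. We allow $D'(0)=\infty$.

**Assumptions.** Throughout, $D$ satisfies (2.1), $\beta\in\mathbb R$, and $\mu$ is a non-zero finite measure on a bounded Borel set $S\subset\mathbb R$. Put $d:=\sup_{u\in S}u^2$ and $\mu_N:=\mu^{\otimes N}$. For an interval $V$, define
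$$S_N(V):=\{u\in S^N:|u|^2/N\in V\},\qquad Z_N(V):=\int_{S_N(V)}e^{\beta\sqrt N X_N(u)}\mu_N(du).$$
The *log-partition function* is $p_N(\beta):=N^{-1}\log Z_N(\mathbb R)$. Given $r\in[0,d]$, we write $V_\varepsilon:=(r-\varepsilon,r+\varepsilon)$.

**Parisi-type functional.** Let $\mathcal X(r)$ be the set of non-decreasing càdlàg functions $x:[0,r]\to[0,1]$ with $x(r)=1$. The functional is built in three steps.

1. Take $M$ with $D(1/M)\le1$, so that $D'(1/M)\le M$ by concavity. For $q\in[0,r]$, set
$$m(q):=\begin{cases}D'(2(r-q)),&2(r-q)\ge1/M,\\ M,&\text{otherwise,}\end{cases}\qquad\theta(q):=q\,m(q)+\tfrac12D(2(r-q)).$$
Both functions are left-continuous, and $m$ is non-decreasing.

2. A step function $x\in\mathcal X(r)$ is described by
$$0\le q_0\le\dots\le q_n=r,\qquad 0=x_0<x_1\le\dots\le x_n\le x_{n+1}=1,$$
with $x=0$ on $[0,q_0)$ and $x=x_k$ on $[q_{k-1},q_k)$. Put
$$w_k:=x_{k+1}-x_k,\qquad m_k:=m(q_k),\qquad\rho_k:=2(r-q_k).$$
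Let $g_\lambda(y):=\log\int e^{\beta uy+\lambda u^2}\mu(du)$. With $z$ standard Gaussian, define
$$f_n:=g_\lambda,\qquad f_{k-1}(y):=\frac1{x_k}\log\mathbb E\,e^{x_kf_k(y+\sqrt{m_k-m_{k-1}}\,z)},\qquad\Lambda(\lambda):=\mathbb Ef_0(\sqrt{m_0}\,z).\tag{2.2}$$
This is the Cole–Hopf solution of Parisi's equation $\partial_qf+\frac12m'(q)(\partial_y^2f+x(q)(\partial_yf)^2)=0$ with $f(\cdot,r)=g_\lambda$, where $m'(q)\,dq$ is the Stieltjes measure $dm$.

3. Put $\Lambda^*(r):=\inf_{\lambda\in\mathbb R}[\Lambda(\lambda)-\lambda r]$ and
$$\mathcal P^M(r)[x]:=\Lambda^*(r)-\frac{\beta^2}2\int_{[0,r)}x\,d\theta,\qquad\mathcal P(r)[x]:=\liminf_{M\to\infty}\mathcal P^M(r)[x].\tag{2.3}$$

As usual [12], these definitions extend to all of $\mathcal X(r)$ by continuity. Indeed, each $f_k$ is $|\beta|\sqrt d$-Lipschitz. By the Gaussian logarithmic Sobolev inequality, the $x_k$-derivative of the $k$-th step of (2.2) therefore lies in $[0,\beta^2d(m_k-m_{k-1})/2]$. Hence replacing $x$ by $\tilde x$ changes $\Lambda(\lambda)$ by at most $\frac12\beta^2d\int|x-\tilde x|\,dm$, uniformly in $\lambda$.

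**Main results.** The first two theorems are Theorems 2.1 and 2.2 of [14].

**Theorem 2.1** (Existence of the limiting free energy). *The sequence $p_N(\beta)$ converges almost surely and in $L^1$ to a constant $p(\beta)$, and*
$$\mathbb P\{|p_N(\beta)-\mathbb Ep_N(\beta)|>t\}\le2\exp\Big(-\frac{Nt^2}{2\beta^2D(d)}\Big).\tag{2.4}$$
*Moreover, $p(\beta,r):=\lim_{\varepsilon\downarrow0}\lim_NN^{-1}\mathbb E\log Z_N(V_\varepsilon)$ exists in $[-\infty,\infty)$, and $p(\beta)=\sup_{r\in[0,d]}p(\beta,r)$.*

**Theorem 2.2** (Variational representation). *Let $\mathcal R^M$ be the remainder (4.9), and let $\mathcal R:=\liminf_{M\to\infty}\mathcal R^M$. For all $r\in[0,d]$, $x\in\mathcal X(r)$ and $M$ as above,*
$$\mathcal P^M(r)[x]=p(\beta,r)+\mathcal R^M(r)[x],\qquad\mathcal R(r)[x]\ge0.\tag{2.5}$$
*Consequently, almost surely and in $L^1$,*
$$\lim_{N\to\infty}p_N(\beta)=\sup_{r\in[0,d]}\ \inf_{x\in\mathcal X(r)}\big(\mathcal P(r)[x]-\mathcal R(r)[x]\big).\tag{2.6}$$
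*If both terms equal $+\infty$, their difference is read as $\lim_M(\mathcal P^M-\mathcal R^M)$.*

**Corollary 2.1** (Upper bound). $p(\beta)\le\sup_r\inf_x\mathcal P(r)[x]$.

For the last result, take positive weights $w_0,\dots,w_n$ with sum one, and numbers $\rho_0\ge\dots\ge\rho_n>0$. Define $\Lambda$ by (2.2) with $x_k=w_0+\dots+w_{k-1}$ and $m_k=D'(\rho_k)$, and set
$$c:=\frac{\beta^2}2\Big(m_n-\sum_{k=0}^nw_km_k\Big),\qquad\mathcal Q(w,\rho):=\Lambda(-c)+\frac{\beta^2}4\sum_{k=0}^nw_k\big(D(\rho_k)-\rho_km_k\big).\tag{2.7}$$

**Theorem 2.3** (Parisi-type formula). *Under the same assumptions,*
$$p(\beta)=\sup_{r\in[0,d]}\ \inf_{x\in\mathcal X(r)}\mathcal P(r)[x]=\inf_{n,w,\rho}\mathcal Q(w,\rho).$$

**Remark 2.1.** We follow the numbering of the arXiv version of [14], and read its statement as follows.

- Equation (2.11) there is printed with $m$ for $m'$, with $\partial_q^2$ for $\partial_y^2$, and with terminal time $1$ for $r$. The initial Gaussian average is omitted in (2.13). Our (2.2) is what the cavity field (4.8) of [14] produces.
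- The linear term of the remainder (4.21) there is taken with the sign it has in (4.29) and (4.33). The concentration bound needs the factor $\beta^2$.
- We use lower limits in $M$, so that (2.3) always makes sense. By (2.5), $\mathcal P^M$ has a limit exactly when $\mathcal R^M$ has one.
- We drop the normalisation $x(0)=0$, which makes $\mathcal X(0)$ empty and does not affect the infima for $r>0$. No assumption on the convex hull of the support of $\mu$ is needed.

**Heuristics.** The model is specified by its increments, so it is natural to interpolate in terms of them. Superadditivity then says that $D$ lies above its chords, and the sign of the remainder says that $D$ lies below its tangents. Only the term $c|u|^2$ in (4.6) calls for localisation. In (2.7) it is cancelled by the choice $\lambda=-c$, much as in Chen's self-overlap correction [8].

All quantities depend on $\beta$ only through $\beta^2D$ and $\beta^2m$, and $\beta^2$ is an overall factor in the sign estimate (4.12). We therefore write the proofs with $\beta=1$.

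## 3 Existence of the limiting free energy

We use two standard facts about measurable centred Gaussian fields of bounded variance.

*Concentration* [3, Section 4.5]. If $\operatorname{Var}Y(u)\le v$ for all $u$, and a measurable functional satisfies $|\Phi(Y+h)-\Phi(Y)|\le\sup|h|$, then $\mathbb P\{|\Phi-\mathbb E\Phi|>t\}\le2e^{-t^2/(2v)}$.

*Comparison.* If $\mathbb E(Y(u)-Y(v))^2\ge\mathbb E(Y'(u)-Y'(v))^2$ for all $u,v$, then $\mathbb E\log\int e^Yd\nu\ge\mathbb E\log\int e^{Y'}d\nu$ for every finite measure $\nu$. This follows from (4.5) below, with $n=0$, applied to $\sqrt t\,Y+\sqrt{1-t}\,Y'$.

*Proof of Theorem 2.1.* Split $u=(u',u'')\in S^N\times S^{N'}$, and similarly $v$. By concavity,
$$(N+N')\,D\Big(\frac{|u-v|^2}{N+N'}\Big)\ge ND\Big(\frac{|u'-v'|^2}N\Big)+N'D\Big(\frac{|u''-v''|^2}{N'}\Big).\tag{3.1}$$
So $\sqrt{N+N'}X_{N+N'}$ has larger increments than the sum of independent fields $\sqrt NX_N(u')$ and $\sqrt{N'}X_{N'}(u'')$. Let $V$ be an open interval. Since $S_N(V)\times S_{N'}(V)\subset S_{N+N'}(V)$, the sequence $a_N(V):=\mathbb E\log Z_N(V)$ is superadditive.

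If $V$ meets the convex hull of the support of $u^2$ under $\mu$, then $\mu_N(S_N(V))>0$ for all large $N$. Otherwise this measure is zero for all $N$. Jensen's inequality gives
$$\log\mu_N(S_N(V))\le a_N(V)\le N\big(\log\mu(S)+D(d)/2\big).$$
By Fekete's lemma, $a_N(V)/N$ has a limit $p(V)\in[-\infty,\infty)$. Concentration gives (2.4), and the same bound for $N^{-1}\log Z_N(V)$ whenever it is finite. Hence $N^{-1}\log Z_N(V)\to p(V)$ almost surely, and in $L^1$ if $p(V)>-\infty$.

By monotonicity, $p(\beta,r)=\inf_\varepsilon p(V_\varepsilon)\le p(\mathbb R)=:p(\beta)$. Conversely, let $b>\sup_rp(\beta,r)$. By compactness, finitely many open intervals $V^i$ with $p(V^i)<b$ cover $[0,d]$. As $Z_N(\mathbb R)\le\sum_iZ_N(V^i)$, we get $p(\beta)\le b$. ∎

## 4 Comparison with the cavity field

### 4.1 Auxiliary structures

Fix the numbers $x_k$, a non-zero finite measure $\nu$ on $S^N$, and independent random elements $\omega_0,\dots,\omega_n$, called *levels*. Let $\mathcal F_k:=\sigma(\omega_0,\dots,\omega_k)$. A *Hamiltonian* $H$ is a bounded function of $u$ plus finitely many centred Gaussian fields of bounded variance, each belonging to one level. Define $\Phi_k=\Phi_k[H]$ by
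$$\Phi_n:=\log\int e^{H(u)}\nu(du),\qquad\Phi_{k-1}:=\frac1{x_k}\log\mathbb E[e^{x_k\Phi_k}\mid\mathcal F_{k-1}].$$
This recursion is monotone in $H$, commutes with adding constants, and is additive over independent systems. In particular, concentration applies to $\Phi_0$ as a function of the level-0 field. By Jensen's inequality, $e^{\pm\Phi_k}$ have moments of all orders, which justifies the differentiations below.

Following Guerra, we introduce the *tilted measure*
$$Q(d\omega,du):=\exp\Big(H(u)-\sum_{k=0}^nw_k\Phi_k\Big)\,\mathbb P(d\omega)\,\nu(du).\tag{4.1}$$
Its density is the product of the conditional densities $e^{x_k(\Phi_k-\Phi_{k-1})}$, $1\le k\le n$, and $e^{H(u)-\Phi_n}$. So $Q$ is a probability measure, under which $\omega_0$ keeps its law. We write $\mathbf E$ for its expectation and $\mathbf E_k:=\mathbf E[\,\cdot\mid\mathcal F_k]$. Let $u^k$ be a conditionally independent copy of $u$ given $\mathcal F_k$, and put
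$$\delta_k:=|u-u^k|^2/N.$$

**Lemma 4.1** (Perturbations). *For every Hamiltonian $h$,*
$$\frac{d}{da}\Phi_k[H+ah]\Big|_{a=0}=\mathbf E_kh,\qquad\Phi_k[H+h]-\Phi_k[H]\ge\frac1{x_1}\log\mathbf E_ke^{x_1h}.\tag{4.2}$$
*The inequality also holds for $h=\log\mathbb 1_B$ with $\nu(B)>0$. If $H$ contains a term $\sqrt\tau\,Y$, where $Y$ is a level-$j$ field with covariance $C$, independent of the other terms, then*
$$\frac d{d\tau}\mathbb E\Phi_0=\frac12\,\mathbf E\Big[C(u,u)-\sum_{k\ge j}w_kC(u,u^k)\Big].\tag{4.3}$$

*Proof.* The differences $\Delta_k:=\Phi_k[H+h]-\Phi_k[H]$ satisfy
$$e^{\Delta_n}=\mathbf E_ne^h,\qquad e^{x_k\Delta_{k-1}}=\mathbf E_{k-1}e^{x_k\Delta_k}.\tag{4.4}$$
Replacing $h$ by $ah$ and differentiating gives the first claim. Since $x_1\le x_k\le1$, Jensen's inequality gives $e^{x_1\Delta_n}\ge\mathbf E_ne^{x_1h}$ and $e^{x_1\Delta_{k-1}}\ge\mathbf E_{k-1}e^{x_1\Delta_k}$. This proves the second.

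The derivative in (4.3) equals $\mathbf EY(u)/(2\sqrt\tau)$. Fix $u$ in (4.1) and integrate by parts, that is, shift $Y$ in the direction $C(u,\cdot)$. The shift changes $H(u)$ at rate $\sqrt\tau\,C(u,u)$ and leaves $\Phi_k$ unchanged for $k<j$. For $k\ge j$, it changes $\Phi_k$ at rate $\sqrt\tau\int C(u,v)\,Q(dv\mid\mathcal F_k)$, by (4.2). This gives (4.3). ∎

We need two cases of (4.3). Both use that $u^k$ has the same law as $u$. For a level-0 field with $\gamma(u,v):=\mathbb E(Y(u)-Y(v))^2$, the derivative is
$$\frac14\sum_{k=0}^nw_k\,\mathbf E\gamma(u,u^k).\tag{4.5}$$
Next, given any $0=m_{-1}\le m_0\le\dots\le m_n$, define the *cavity field*
$$A(u):=\sum_{j=0}^n\sqrt{m_j-m_{j-1}}\;z_j\cdot u,$$
where $z_j$ is a standard Gaussian vector of level $j$. Summing (4.3) over $j$, the derivative for a term $\sqrt\tau A$ is
$$\frac12\mathbf E\Big[m_n|u|^2-\sum_kw_km_k\,u\cdot u^k\Big]=c\,\mathbf E|u|^2+\frac N4\sum_kw_km_k\mathbf E\delta_k,\tag{4.6}$$
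where $c=\frac12(m_n-\sum_kw_km_k)\ge0$.

### 4.2 Interpolation

Fix $r$, $M$ and a step function $x$. We have $\theta(q_k)=rm_k+\frac12(D(\rho_k)-\rho_km_k)$ and $\rho_n=0$. Summation by parts gives
$$\frac12\int_{[0,r)}x\,d\theta=cr-\frac14\sum_kw_k\big(D(\rho_k)-\rho_km_k\big).\tag{4.7}$$
Let $\nu$ be the restriction of $\mu_N$ to the shell $S_N(V_\varepsilon)$, and place $X_N$ at level 0. Set
$$\varphi_N(t):=\frac1N\mathbb E\Phi_0\big[\sqrt{tN}X_N+\sqrt{1-t}\,A\big],\qquad t\in[0,1],$$
with $\varphi_N:=-\infty$ if $\nu=0$. Note that $\varphi_N(1)=a_N(V_\varepsilon)/N$. Using the tilted measure at time $t$, define the *remainder* by
$$\mathcal R_N(t):=\frac14\sum_kw_k\,\mathbf E\big[D(\rho_k)+m_k(\delta_k-\rho_k)-D(\delta_k)\big],\tag{4.8}$$
$$\mathcal R^M(r)[x]:=\lim_{\varepsilon\downarrow0}\lim_{N\to\infty}\int_0^1\mathcal R_N(t)\,dt.\tag{4.9}$$
The inner limit may be read as an upper or a lower limit; we shall see that the result is the same. For general $x$, the remainder is defined by continuity in the uniform norm. If $p(\beta,r)=-\infty$, its value plays no role and we set it to zero.

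**Lemma 4.2** (Sum rule). *If $\nu\ne0$, then*
$$\Big|\frac{a_N(V_\varepsilon)}N-\varphi_N(0)+\frac12\int_{[0,r)}x\,d\theta+\int_0^1\mathcal R_N(t)\,dt\Big|\le c\varepsilon.$$

*Proof.* By (4.5), (4.6) and (4.7),
$$\varphi_N'(t)=\frac14\sum_kw_k\mathbf E[D(\delta_k)-m_k\delta_k]-c\,\mathbf E\frac{|u|^2}N=-\mathcal R_N(t)-\frac12\int_{[0,r)}x\,d\theta+c\Big(r-\mathbf E\frac{|u|^2}N\Big).$$
The last term is at most $c\varepsilon$ in absolute value. Integrate over $t$. ∎

### 4.3 Localisation and regularisation

**Lemma 4.3** (Localisation). *For any $0\le m_0\le\dots\le m_n$, $\varepsilon>0$ and $\lambda\in\mathbb R$,*
$$\Lambda^*(r)\le\liminf_N\varphi_N(0)\le\limsup_N\varphi_N(0)\le\Lambda(\lambda)-\lambda r+|\lambda|\varepsilon.\tag{4.10}$$

*Proof.* Consider $H=A+\lambda|u|^2$ on the whole of $S^N$, with reference measure $\mu_N$. The sites are independent, so $\mathbb E\Phi_0[H]=N\Lambda(\lambda)$. On the shell, $A\le H-N\lambda r+N|\lambda|\varepsilon$, which proves the upper bound.

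For the lower bound, we may assume $\Lambda^*(r)>-\infty$. Then $\Lambda(\lambda)-\lambda r$ is $C^1$ and bounded below. Move downhill from $0$ until the slope is at most $\varepsilon/2$ in absolute value. This yields a $\lambda$ for which $\bar r:=\Lambda'(\lambda)$ satisfies
$$|\bar r-r|\le\varepsilon/2,\qquad\lambda(\bar r-r)\le0.$$
For $0<\eta<\varepsilon/2$, let $B:=S_N((\bar r-\eta,\bar r+\eta))$, a subset of the shell.

The tilted measure of $H$ is a product over the sites. So the $u_i$ are i.i.d. under $Q$, and $\mathbf Eu_i^2=\bar r$ by (4.2). The weak law of large numbers gives $Q(B)\to1$. By (4.2) again,
$$0\ge\Delta:=\Phi_0[H+\log\mathbb 1_B]-\Phi_0[H]\ge\frac1{x_1}\log Q(B\mid\mathcal F_0).\tag{4.11}$$
Thus $\Delta\to0$ in probability. Concentration gives $\operatorname{Var}\Delta=O(N)$, and therefore $\mathbb E\Delta=O(\sqrt N)$. Since $A\ge H-N\lambda\bar r-N|\lambda|\eta$ on $B$,
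$$\liminf_N\varphi_N(0)\ge\Lambda(\lambda)-\lambda\bar r-|\lambda|\eta\ge\Lambda^*(r)-|\lambda|\eta.$$
Let $\eta\downarrow0$. ∎

*Proof of Theorem 2.2.* Let $x$ be a step function. If $\Lambda^*(r)>-\infty$, then (4.10) shows that every shell has positive measure for large $N$. Let $N\to\infty$ and then $\varepsilon\downarrow0$ in Lemma 4.2. By (4.10), the limit (4.9) exists and the identity in (2.5) holds with all terms finite. If $\Lambda^*(r)=-\infty$, the same two lemmata give $p(\beta,r)=-\infty$, because $\mathcal R_N$ is bounded uniformly in $N$, $\varepsilon$ and $t$. So the identity holds in this case too. It extends to all $x$ by the uniform continuity of $\mathcal P^M$, which also shows that $\mathcal R^M$ has a continuous extension.

It remains to find the sign. If $\rho_k\ge1/M$, the bracket in (4.8) is non-negative by concavity. If $\rho_k<1/M$, then $m_k=M$. Since $D(\delta)\le D(1/M)+M\delta$ for all $\delta\ge0$, the bracket is then at least
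$$-D(1/M)-M\rho_k\ge-D(1/M)-\mathbb 1\{\rho_k>0\}.$$
For $r>0$ and $M>1/(2r)$, summing over $k$ gives
$$\mathcal R^M(r)[x]\ge-\tfrac14\Big(D(1/M)+x(r-)-x\big(r-\tfrac1{2M}\big)\Big).\tag{4.12}$$
For $r=0$, the two terms containing $x$ are absent. The bound passes to uniform limits of step functions, and its right-hand side tends to zero as $M\to\infty$. This proves (2.5). Together with Theorem 2.1, it yields (2.6) and Corollary 2.1. ∎

## 5 Removing the remainder

In view of Corollary 2.1, Theorem 2.3 follows from the two bounds $\sup_r\inf_x\mathcal P\le\inf\mathcal Q$ and $\inf\mathcal Q\le p(\beta)$.

### 5.1 Reduction to a single infimum

**Lemma 5.1.** *For all $r$, $w$ and $\rho$, we have $\inf_x\mathcal P(r)[x]\le\mathcal Q(w,\rho)$.*

*Proof.* For $r=0$, the left-hand side equals $\log\mu(\{0\})$. The claim follows from $g_\lambda\ge\log\mu(\{0\})$ and $D(\rho)\ge\rho D'(\rho)$.

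For $r>0$, put $\tilde\rho_k:=\min(\rho_k,2r)$ and $\tilde m_k:=D'(\tilde\rho_k)\ge m_k$, and define $\tilde\Lambda$ and $\tilde c$ accordingly. Let $x$ have a jump $w_k$ at $r-\tilde\rho_k/2$ for each $k$. Then $x=1$ near $r$. For large $M$, the step of (2.2) next to $r$ just shifts $\lambda$ by $(M-\tilde m_n)/2$, and the constant $c$ in (4.7) is shifted by the same amount. These two effects cancel, so
$$\mathcal P(r)[x]=\tilde\Lambda^*(r)-\tilde cr+\frac14\sum_kw_k\big(D(\tilde\rho_k)-\tilde\rho_k\tilde m_k\big).$$
We may assume this is finite. Interpolate on the shell between independent cavity fields for $(m_k)$ and $(\tilde m_k)$. There $\mathbf E\delta_k=\frac2N\mathbf E(|u|^2-|\mathbf E_ku|^2)\le2(r+\varepsilon)$. So (4.6) and Lemma 4.3 give
$$\tilde\Lambda^*(r)-\tilde cr\le\Lambda^*(r)-cr+\frac r2\sum_kw_k(\tilde m_k-m_k).$$
Now $\Lambda^*(r)-cr\le\Lambda(-c)$. For the indices with $\rho_k>2r$, concavity gives $D(2r)-2rm_k\le D(\rho_k)-\rho_km_k$. Combining these bounds proves the claim. ∎

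### 5.2 Adding one coordinate

It suffices to prove $\inf\mathcal Q\le p(\beta)$ when $D$ is smooth on $[0,\infty)$, with $\rho_k=0$ allowed in $\mathcal Q$. Indeed, for $\kappa>0$ the correlator $D_\kappa:=D(\cdot+\kappa)-D(\kappa)$ is of the form (2.1) and is smooth up to the origin. It is at most $D$, so its free energy is at most $p(\beta)$ by comparison. Its functional satisfies $\mathcal Q_\kappa(w,\rho)\ge\mathcal Q(w,\rho+\kappa)-D(\kappa)/4$, and $D(\kappa)\to0$ as $\kappa\downarrow0$.

Assume from now on that $D$ is smooth on $[0,\infty)$. Fix $n\ge1$, and let all weights equal $x_1=1/(n+1)$. Take new standard Gaussian vectors $\zeta_k\in\mathbb R^N$ of level $k$. For $s\in\mathbb R^{n+2}$, define
$$h_k(u):=\zeta_k\cdot u\quad(k\le n),\qquad h_{n+1}(u):=|u|^2,\qquad W_s:=\sum_{k=0}^{n+1}s_kh_k.$$
Let $F_N(s):=\mathbb E\Phi_0[\sqrt NX_N+W_s]$, with reference measure $\mu_N$. This is convex in $s$ by (4.2), superadditive in $N$ by (3.1) and (4.5), and $O(N)$ by Jensen's inequality. So $F_N/N$ converges to a finite convex function $F$ with $F(0)=p(\beta)$.

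Given $0\le m_0\le\dots\le m_n$, let $A$ be the corresponding one-site cavity field. On $S^N\times S\ni(u,e)$, with reference measure $\mu_{N+1}$, consider
$$H_{t,s}:=\sqrt{t(N+1)}\,X_{N+1}(u,e)+\sqrt{1-t}\,\big(\sqrt NX_N(u)+A(e)\big)-(1-t)ce^2+W_s(u),$$
where all fields are independent. Put $\psi_N(t,s):=\mathbb E\Phi_0[H_{t,s}]$. Then
$$\psi_N(0,s)=F_N(s)+\Lambda(-c),\qquad\psi_N(1,s)\le F_{N+1}(s)\quad\text{if }s_{n+1}\ge0.\tag{5.1}$$
The inequality follows from (4.2), because the missing perturbation of the coordinate $e$ has tilted mean $s_{n+1}\mathbf Ee^2\ge0$.

Let $(u^k,e^k)$ be the level-$k$ copy of $(u,e)$. We keep $\delta_k=|u-u^k|^2/N$ and put $\eta_k:=(e-e^k)^2$. By (4.5), (4.6) and Taylor's formula,
$$\begin{aligned}\partial_t\psi_N&=\frac{x_1}4\sum_k\mathbf E\Big[(N+1)D\Big(\frac{N\delta_k+\eta_k}{N+1}\Big)-ND(\delta_k)-m_k\eta_k\Big]\\&=\frac{x_1}4\sum_k\mathbf E\big[D(\delta_k)+(\eta_k-\delta_k)D'(\delta_k)-m_k\eta_k\big]+O(1/N).\end{aligned}\tag{5.2}$$
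This is bounded. By concentration, it follows that
$$N^{-1}\Phi_0[H_{t,s}]\to F(s)\quad\text{in }L^1,\text{ for all }t\text{ and }s.\tag{5.3}$$

**Lemma 5.2** (Concentration of distances). *Let $F$ be differentiable at $s\in(0,\infty)^{n+2}$. There exist $\rho_0\ge\dots\ge\rho_n\ge0$, independent of $t$ and $(m_k)$, such that under the tilted measure of $H_{t,s}$,*
$$\limsup_{N\to\infty}\sum_{k=0}^n\mathbf E(\delta_k-\rho_k)^2\le8d^2.$$

*Proof. Step 1: the perturbation concentrates.* Fix $k\le n+1$ and $a>0$. Put $\bar h:=h_k-N\partial_kF(s)$ and $\Delta_\pm:=\Phi_0[H_{t,s}\pm a\bar h]-\Phi_0[H_{t,s}]$. By Jensen's inequality and (4.2),
$$e^{x_1a\mathbf E_0|\bar h|}\le e^{x_1\Delta_+}+e^{x_1\Delta_-},\qquad\text{so}\qquad a\,\mathbf E|\bar h|\le\frac{\log2}{x_1}+\mathbb E|\Delta_+|+\mathbb E|\Delta_-|.$$
By (5.3) and differentiability, $\lim_N\mathbb E|\Delta_\pm|/N=o(a)$ as $a\downarrow0$. Hence $\mathbf E|\bar h|/N\to0$. Thus $b_k:=h_k/(Ns_k)$, $k\le n$, and $b_{n+1}:=|u|^2/N$ converge in $L^1(Q)$ to constants that do not depend on $t$ or $(m_k)$.

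*Step 2: integration by parts.* Put
$$\bar u_k:=\mathbf E_ku,\qquad Y_k:=u\cdot\bar u_k/N,\qquad R_k:=u\cdot u^k/N,$$
so that $Y_k=\mathbf E[R_k\mid u,\mathcal F_k]$. By (4.2), $\nabla_{\zeta_k}\Phi_j=s_k\bar u_j$ for $j\ge k$. Let $f$ be a bounded function of $u,\omega_0,\dots,\omega_k$ with bounded gradient in $\zeta_k$. Integrating by parts in (4.1) gives
$$\mathbf E[b_kf]=\mathbf E\Big[\Big(b_{n+1}-x_1\sum_{j=k}^nY_j\Big)f\Big]+\frac{\mathbf E[u\cdot\nabla_{\zeta_k}f]}{Ns_k}.$$
The same identity holds with $k+1$ in place of $k$ and without the last term. Subtracting,
$$x_1\mathbf E[Y_kf]=\frac{\mathbf E[u\cdot\nabla_{\zeta_k}f]}{Ns_k}+\mathbf E[(b_{k+1}-b_k)f].\tag{5.4}$$
With $f=1$, we see that $\mathbf E\delta_k=2\mathbf E(b_{n+1}-Y_k)$ has a limit $\rho_k\ge0$ that does not depend on $t$ or $(m_k)$. These limits are non-increasing in $k$, since $\mathbf EY_k=\mathbf E|\bar u_k|^2/N$ and $(\bar u_k)$ is a martingale. For centred, uniformly bounded $f$, the last term of (5.4) tends to zero by Step 1.

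*Step 3: two choices of $f$.* The choice $f=Y_{k-1}-\mathbf EY_{k-1}$ has zero gradient, so $\operatorname{Cov}(Y_k,Y_{k-1})\to0$. Orthogonality of martingale increments then gives
$$\sum_{k=0}^n\operatorname{Var}Y_k\le\sum_{k=1}^n\operatorname{Var}(Y_k-Y_{k-1})+o(1)\le\frac dN\sum_{k=1}^n\mathbf E|\bar u_k-\bar u_{k-1}|^2+o(1)\le d^2+o(1).$$
Next take $f=Y_k-\mathbf EY_k$. Differentiating (4.4) twice gives, for bounded $h$,
$$\frac{d^2}{da^2}\Phi_k[H+ah]\Big|_{a=0}=\mathbf E_k\Big[\operatorname{Var}(h\mid\mathcal F_n)+\sum_{j=k+1}^nx_j\operatorname{Var}(\mathbf E_jh\mid\mathcal F_{j-1})\Big].$$
This lies between $x_1\operatorname{Var}(h\mid\mathcal F_k)$ and $\operatorname{Var}(h\mid\mathcal F_k)$; compare [15, Lemma 2.2]. Taking $h$ linear in $u$ shows that the matrix $s_k^{-1}\nabla_{\zeta_k}\bar u_k$ is bounded and dominates $x_1\operatorname{Cov}(u\mid\mathcal F_k)$. So (5.4) yields
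$$\operatorname{Var}Y_k\ge N^{-2}\,\mathbf E[u\cdot\operatorname{Cov}(u\mid\mathcal F_k)\,u]+o(1)=\mathbf E(R_k-Y_k)^2+o(1).$$
Consequently, $\sum_k\operatorname{Var}R_k\le2\sum_k\operatorname{Var}Y_k+o(1)\le2d^2+o(1)$. Finally, $\delta_k=(|u|^2+|u^k|^2)/N-2R_k$, and the first term is bounded and converges to a constant. ∎

*Proof of Theorem 2.3.* Take $s$ and $\rho$ as in Lemma 5.2, and choose $m_k:=D'(\rho_k)$. Consider the last bracket in (5.2) as a function of $\delta_k\in[0,4d]$. It equals $D(\rho_k)-\rho_km_k$ at $\delta_k=\rho_k$, and its derivative is at most $4d\sup|D''|$ in absolute value. We integrate (5.2) over $t$ and use (5.1), Lemma 5.2, the Cauchy–Schwarz inequality and Fatou's lemma. This gives
$$F(s)\ge\liminf_N\big(F_{N+1}(s)-F_N(s)\big)\ge\mathcal Q(w,\rho)-\frac{3d^2\sup|D''|}{\sqrt{n+1}}.$$
The convex function $F$ is continuous and differentiable almost everywhere. Letting $s\to0$ along points of differentiability, and then $n\to\infty$, we obtain $p(\beta)\ge\inf\mathcal Q$. Corollary 2.1 and Lemma 5.1 complete the proof. ∎

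## A The remainder in terms of cascades

Here we check that (4.9) agrees with [14, (4.21)–(4.23)]. The equivalence of the two notations is due to Panchenko and Talagrand [20]; we include a short verification.

Let $0<x_1<\dots<x_n<1$, as in [14]. Let $(\pi_\alpha)_{\alpha\in\mathbb N^n}$ be the normalised weights of Ruelle's cascade with these parameters. Attach an independent copy of $\omega_k$ to each vertex of depth $k$, and let $H(u,\alpha)$ be the Hamiltonian read along the path to $\alpha$. The averaging property of the cascade [18, Theorem 2.9] states that
$$\mathbb E\log\sum_\alpha\pi_\alpha\int e^{H(u,\alpha)}\nu(du)=\mathbb E\Phi_0[H].\tag{A.1}$$
Let $\langle\cdot\rangle$ average over two independent samples $(u,\alpha)$ and $(v,\alpha')$ from the corresponding Gibbs measure. Let $l$ be the depth of the last common ancestor of $\alpha$ and $\alpha'$.

Add $\sqrt\tau\,\zeta\phi(u)-\tau\phi(u)^2/2$ to $H$, where $\phi$ is bounded and $\zeta$ is a new standard Gaussian variable of level $j$. Differentiate (A.1) at $\tau=0$, using Gaussian integration by parts on the left and Lemma 4.1 on the right. The result is
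$$\mathbb E\langle\phi(u)\phi(v)\mathbb 1\{l\ge j\}\rangle=\sum_{k\ge j}w_k\,\mathbf E[\phi(u)\phi(u^k)].$$
By subtraction and polarisation, the event $\{l=k\}$ has probability $w_k$, and given this event $(u,v)$ has the law of $(u,u^k)$.

With $G_r(q):=D(r)-\frac12D(2(r-q))$, extended continuously beyond $q=r$, the integrand of the remainder in [14] is
$$\tfrac12\,\mathbb E\big\langle G_r(u\cdot v/N)-G_r(q_l)-m(q_l)(u\cdot v/N-q_l)\big\rangle.$$
On the shell, $2(r-u\cdot v/N)$ differs from $|u-v|^2/N$ by less than $2\varepsilon$. So this expression differs from (4.8) by a quantity that vanishes with $\varepsilon$, uniformly in $N$ and $t$. The two remainders therefore coincide.
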